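# Sample-optimal differentially private testing of Gaussian covariance matrices via double trimming and bounded transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many observations are needed to test privately whether two $d$-dimensional Gaussian populations have the same covariance matrix. For a privacy budget $\epsilon\le1$, a separation $\rho\le 1/2$ in the affine-invariant Frobenius distance, and fixed error probabilities, the answer is
$$\frac{d}{\rho^2}+\Big(\frac{d}{\rho^2\epsilon}\Big)^{2/3}+\frac1{\rho\epsilon}.$$
Our test is affine invariant, satisfies pure differential privacy, and needs no bounds on the means or covariances. Its size is exact under the null hypothesis for every population distribution, Gaussian or not. The matching lower bound holds even if one population is known and $(\epsilon,\delta)$-privacy with $\delta\le\epsilon$ is allowed. The main tool is a randomized trimming operation which gives any statistic global sensitivity at most $\log 3$. We also obtain the optimal Gaussian sample sizes for private tests of generalized variance and of independence, and for covariance testing under adversarial corruption. The tests are explicit, but we do not have polynomial-time implementations.

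*Key words and phrases:* Differential privacy, covariance testing, scale testing, affine invariance, minimax testing, robust statistics.

## 1 Introduction

Differential privacy (Dwork et al., 2006) is now a standard requirement for inference from confidential data, and private versions of many classical tests are available. These include rank tests (Couch et al., 2019), permutation tests (Kim and Schrab, 2023), likelihood ratio tests (Canonne et al., 2019; Chen et al., 2026) and minimax tests for smooth densities (Kim, 2026). Levine and Ramsay (2025) developed private two-sample tests of univariate scale, which need no bounds on the data because they use ranks. Their open questions include multivariate scale testing, type I error control under pure privacy, and behaviour under alternatives.

In several dimensions, scale is a covariance matrix, and the natural invariance is affine invariance. Without privacy, covariance testing takes order $d$ observations at constant separation (Cai and Ma, 2013; see Li and Chen, 2012, for two samples). Affine-invariant tests standardize the data by an estimated covariance, and this step is costly to privatize. An unbounded covariance cannot be estimated uniformly well under pure privacy. Under approximate privacy, even spectral norm estimation requires order $d^{3/2}$ observations (Kamath et al., 2022). Generic subsample-and-aggregate tests, such as those of Kazan et al. (2023), avoid this step, but their standard guarantee multiplies the sample size by $1/\epsilon$.

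Ramsay and Chenouri (2021) discuss private depth ranks for comparing scales, and Sang et al. (2025) test a large covariance matrix using privatized eigenvalues. The closest optimality result is that of Narayanan (2022), which improves on Canonne et al. (2020). It gives the sample complexity of privately testing a Gaussian *mean* with known covariance, up to logarithmic factors. To our knowledge, the sample complexity of private covariance testing was not known, even for one sample. Our rate has the form of Narayanan's with $d$ replaced by $d^2$. Most of the work lies in attaining it with an unknown covariance and without logarithmic factors.

The test has four steps. (i) Take sums and differences of observations, so that unequal covariances become correlations. (ii) Measure correlation by an invariant statistic of constant sensitivity. (iii) Subtract the same statistic computed on control data from a single group, and add Laplace noise. (iv) Repeat on disjoint data and apply a sign test. Step (ii) uses trimming when the sample size is below order $d^2$, and the transformation $\tan^{-1}$ above it. These choices echo the percentile modification and rank transformation of Levine and Ramsay.

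Our contributions are the following. (i) We give a purely private, affine-invariant test whose size is exact for every population distribution, see Theorem 3.1. Remark 3.4 covers private group sizes. (ii) For Gaussian populations, we bound the sample size it needs, Theorem 3.2, and show that no private test improves on this by more than a constant factor at fixed error probabilities, Theorem 3.3. (iii) We obtain matching bounds for three related Gaussian problems, see Section 4.

## 2 Preliminaries

### 2.1 Problem of study

We use two conditions. The second is needed only for statements about power.

**Condition 1.** Group 1, $X_1,\dots,X_{n_1}\sim F$, and group 2, $Y_1,\dots,Y_{n_2}\sim G$, are independent random samples in $\mathbb R^d$. We put $n=\min(n_1,n_2)$.

**Condition 2.** $F=\mathcal N(\mu_1,\Sigma_1)$ and $G=\mathcal N(\mu_2,\Sigma_2)$, where $\Sigma_1,\Sigma_2$ are positive definite. All four parameters are unknown and otherwise unrestricted.

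The null hypothesis is
$$H_0:\ G\text{ is a translate of }F,$$
which under Condition 2 says that $\Sigma_1=\Sigma_2$. We measure departures from it by
$$\operatorname{dist}(\Sigma_1,\Sigma_2)=\big\|\log(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})\big\|_F .$$
Throughout, $0<\rho\le1/2$, $0<\epsilon\le1$, and
$$N(d,\rho,\epsilon)=\frac{d}{\rho^2}+\Big(\frac{d}{\rho^2\epsilon}\Big)^{2/3}+\frac1{\rho\epsilon}.$$
The *sample complexity* of a testing problem is the least $n$ at which both error probabilities can be made at most $1/4$. The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

### 2.2 The Pitman–Morgan transformation and Wilks' statistic

Pitman (1939) and Morgan (1939) compared the variances of $X$ and $Y$ by testing whether $X+Y$ and $X-Y$ are correlated. We use the same idea, so we need a measure of correlation between vectors.

Given pairs $(a_i,b_i)$, $i\in[m]$, and $S\subset[m]$, let $\mathbf a_S$ and $\mathbf b_S$ be the matrices with rows $a_i^\top$ and $b_i^\top$, $i\in S$. The statistic of Wilks (1935), on the logarithmic scale, is
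$$\Lambda(S)=\log\frac{\det(\mathbf a_S^\top\mathbf a_S)\det(\mathbf b_S^\top\mathbf b_S)}{\det([\mathbf a_S,\mathbf b_S]^\top[\mathbf a_S,\mathbf b_S])}.$$
It is unchanged by separate invertible linear maps of the $a_i$ and the $b_i$. However, one observation can change it by an arbitrary amount.

### 2.3 Differential privacy

Two datasets are adjacent if one is obtained from the other by replacing a single observation. A randomized algorithm $A$ is $(\epsilon,\delta)$-differentially private if
$$P(A(\mathbf x)\in E)\le e^\epsilon P(A(\mathbf x')\in E)+\delta$$
for all adjacent $\mathbf x,\mathbf x'$ and all events $E$. The case $\delta=0$ is pure, or $\epsilon$-differential, privacy.

The global sensitivity $\mathrm{GS}(H)$ of a statistic is its largest change in $\ell_1$ norm between adjacent datasets. Adding independent Laplace noise of scale at least $\mathrm{GS}(H)/\epsilon$ to each coordinate gives $\epsilon$-differential privacy (Dwork et al., 2006).

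## 3 Private covariance tests

### 3.1 Definition

Fix a level $\alpha\in(0,1/4]$. Let $R=\lceil13\log(2/\alpha)\rceil$ and $m=\lfloor n/(12R)\rfloor$.

We remove locations by taking differences of disjoint pairs of observations within each group. Four differences $D_1,\dots,D_4$ form a *unit*
$$(a,b)=(D_1+D_2,\ D_1-D_2+D_3+D_4).$$
In a *test unit*, $D_1,D_3$ come from group 1 and $D_2,D_4$ from group 2. In a *control unit*, all four come from group 1. The terms $D_3,D_4$ only serve to keep the correlation of $a$ and $b$ away from one. There are enough observations for $R$ rounds, each with $m$ test units and $m$ control units, without using any observation twice.

We next define the trimming operation.

**Definition 3.1.** Let $T$ be a real function on the subsets of $[m]$. Let $S_1$ be a uniformly random subset of $[m]$, and $S_2$ a uniformly random subset of $S_1$. The *double trimming* of $T$ is
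$$\mathcal M(T)=-\log \mathbb E\left[\frac1{\mathbb E\big(e^{T(S_2)}\mid S_1\big)}\right].$$

The inner average favours deletions which raise $T$, and the outer one favours deletions which lower it. This is a smoothed, discrete analogue of the double envelope of Lasry and Lions (1986). Other ways of controlling sensitivity through subsets of the data are given by Cummings and Durfee (2020) and Linder et al. (2025). The smoothing is what lets us follow the mean of $\mathcal M(T)$ under alternatives.

Let $\eta$ be a sufficiently small absolute constant, fixed in the proofs. Call $S$ *large* if $|S|\ge m/8$, and *small* otherwise.

**Definition 3.2.** The statistic $H$ of units $(a_i,b_i)$, $i\in[m]$, is defined as follows, with $H=0$ if $m=0$.

1. Suppose $m<\eta^{-8}d^2$. Append $d$ independent standard normal coordinates to each $a_i$, so that $a_i\in\mathbb R^{2d}$. Put
$$\omega=1+\frac d{\sqrt m},\qquad \kappa=\frac{\eta m}{\omega},\qquad \bar\Lambda_s=\sum_{r=1}^d\sum_{j=0}^{d-1}\frac{2}{s-2d-r+1+2j}.$$
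Let $T(S)=\kappa(\Lambda(S)-\bar\Lambda_{|S|})$ if $S$ is large and $[\mathbf a_S,\mathbf b_S]$ has full column rank, and let $T(S)=0$ otherwise. Set $H=\mathcal M(T)$.

2. Suppose $m\ge\eta^{-8}d^2$. Put $\psi(x)=\tan^{-1}x$, $\chi(x)=x^2/(1+x^2)$, $\lambda=\eta^{-3}d/\sqrt m$ and $\phi=\psi-\lambda\chi$. Set
$$H=\sup_{U\in\mathbb R^{d\times d}}\sum_{i=1}^m\phi(a_i^\top Ub_i).$$

The second statistic is a smoothed and penalized relative of the sign statistic of Hodges (1955). Both are invariant under separate invertible linear maps of the $a_i$ and the $b_i$.

**Definition 3.3.** In round $j\in[R]$, compute
$$Z_j=H(\text{test units})-H(\text{control units})+5L_j/\epsilon,$$
where the $L_j$ are independent standard Laplace variables. The *private covariance test* rejects for large values of $\#\{j:Z_j>0\}$. It uses the randomized size-$\alpha$ critical region of the $\mathrm{Bin}(R,1/2)$ distribution.

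Comparing statistics on disjoint subgroups to obtain a distribution-free scale test goes back to Moses (1963).

### 3.2 Theory

The first result does not assume normality, moments or continuity.

**Theorem 3.1.** *The private covariance test is $\epsilon$-differentially private. It is invariant under a common invertible linear map of the two groups and under separate translations. Under Condition 1 and $H_0$, it rejects with probability exactly $\alpha$.*

The next two theorems form our main result.

**Theorem 3.2.** *Suppose Conditions 1 and 2 hold and $\operatorname{dist}(\Sigma_1,\Sigma_2)\ge\rho$. If*
$$n\ge C\log(1/\alpha)\,N(d,\rho,\epsilon),$$
*then the private covariance test rejects with probability at least $1-\alpha$.*

**Theorem 3.3.** *Let $\delta\le\epsilon$ and $F=\mathcal N(0,I)$. Suppose an $(\epsilon,\delta)$-differentially private test rejects with probability at most $1/4$ when $G=F$. Suppose it rejects with probability at least $3/4$ whenever $G=\mathcal N(0,\Sigma)$ and $\operatorname{dist}(I,\Sigma)\ge\rho$. Then $n_2\ge cN(d,\rho,\epsilon)$, whatever the value of $n_1$.*

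The proofs are in Appendix A. Together they show that the sample complexity is of order $N(d,\rho,\epsilon)$. The test does not use $\rho$, so it attains this order at all separations $\rho\le1/2$ simultaneously.

The one-sample problem with a specified null covariance has the same complexity, since group 1 can then be simulated. Thus an unknown, unbounded covariance and the requirement of pure privacy together cost only a constant factor.

There are three regimes.

| Privacy budget | Order of the sample complexity |
|---|---|
| $\epsilon\ge\rho/\sqrt d$ | $d/\rho^2$, as without privacy |
| $\rho/d^2\le\epsilon\le\rho/\sqrt d$ | $d^{2/3}\rho^{-4/3}\epsilon^{-2/3}$ |
| $\epsilon\le\rho/d^2$ | $1/(\rho\epsilon)$, as in one dimension |

For example, at constant $\rho$ and $\epsilon=d^{-1/2}$, order $d$ observations suffice. The generic subsample-and-aggregate bound is of order $d^{3/2}$.

**Remark 3.4** (Private group sizes). Suppose a replacement may also change a group label, so that only $n_1+n_2$ is public. Choose a public $n\le(n_1+n_2)/2$. Sort the records by label, breaking ties with independent random keys. Use the first $n$ and the last $n$, each in a fresh random order, as the two samples.

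Adjacent datasets can be coupled so that each sample changes in at most one position. Running the test with budget $\epsilon/2$ is therefore $\epsilon$-differentially private. If $F=G$, the selected observations are i.i.d., so the size is exactly $\alpha$ for all $n_1,n_2$. If $n_1,n_2\ge n$, each sample comes from a single group, and the size and power statements above apply with an adjusted constant.

## 4 Extensions to other testing problems

A scalar measure of multivariate scale is the generalized variance $\det\Sigma$. Testing it covers proportional alternatives $\Sigma_2=\sigma^2\Sigma_1$, which are the direct analogue of a univariate scale change.

**Theorem 4.1.** *Let $0<\tau\le1$. Under Conditions 1 and 2, the $\epsilon$-differentially private sample complexity of testing $\det\Sigma_1=\det\Sigma_2$ against $|\log(\det\Sigma_2/\det\Sigma_1)|\ge\tau$ is of order*
$$\frac d{\tau^2}+\frac{\sqrt d}{\tau\epsilon}.$$
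*The lower bound holds already for proportional alternatives. The test has exact size for every $F$ whenever $G$ is the image of $F$ under a volume-preserving affine map.*

The statistic $H$ also tests independence directly.

**Theorem 4.2.** *Consider $n$ i.i.d. jointly Gaussian pairs in $\mathbb R^d\times\mathbb R^d$, with unknown means and unknown positive definite marginal covariances. The $\epsilon$-differentially private sample complexity of testing independence, against squared canonical correlations summing to at least $\rho^2$, is of order $N(d,\rho,\epsilon)$. The test has exact size under independence for arbitrary marginal distributions.*

Lastly, constant sensitivity gives robustness. Diakonikolas and Kane (2021) showed that a constant fraction of corruptions raises the cost of covariance testing to order $d^2$. Canonne et al. (2023) found the dependence on this fraction for mean testing, up to logarithmic factors. We obtain the covariance counterpart for adaptive corruptions.

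**Theorem 4.3.** *Suppose Conditions 1 and 2 hold with $n_1=n_2=n$. An adversary inspects the data and replaces at most $\gamma n$ observations in each group, where $0\le\gamma\le c\rho$. With no privacy constraint, the sample complexity of testing $\Sigma_1=\Sigma_2$ against $\operatorname{dist}(\Sigma_1,\Sigma_2)\ge\rho$ is of order*
$$\frac d{\rho^2}+\frac{d^2\gamma^2}{\rho^4}.$$

These theorems are proved in Appendix B.

## 5 Conclusion

We have found the sample complexity of private Gaussian covariance testing up to absolute constants, for $\rho\le1/2$ and $\epsilon\le1$. It is attained by a purely private, affine-invariant test with a distribution-free size.

The results concern sample size, and the constants are far from optimized. Double trimming involves exponentially many subsets, and the second statistic requires a nonconvex maximization. Attaining the rate in polynomial time remains open. So do the optimal dependence on the error probabilities and the power against non-Gaussian alternatives.

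## Appendix A Proofs

The standard facts (C1)–(C7) are listed in Appendix C. In Sections A.3–A.5, $c$ and $C$ do not depend on $\eta$, while $c_\eta$ and $C_\eta$ may.

### A.1 A structural lemma for double trimming

Let $\pi$ be the law of $(S_1,S_2)$, and put $Z_T(S)=\mathbb E(e^{T(S_2)}\mid S_1=S)$. Then
$$\nu_T(S_1,S_2)=\pi(S_1,S_2)\,e^{T(S_2)+\mathcal M(T)}Z_T(S_1)^{-2}$$
is a probability distribution. Write $\langle q\rangle_T$ for the mean of $q(S_2)$ under $\nu_T$.

**Lemma A.1.** *Let $T$ and $q$ be real functions on the subsets of $[m]$.*

1. *If each $T(S)$ depends only on the units indexed by $S$, then replacing one unit changes $\mathcal M(T)$ by at most $\log3$.*
2. $-\log\langle e^{-q}\rangle_T\le\mathcal M(T+q)-\mathcal M(T)\le\log\langle e^q\rangle_T$.
3. *If $q\ge0$ and $p\ge2$, then $\langle q\rangle_{T+q}\le(3/p)\log\langle e^{pq}\rangle_T$.*
4. *If $T$ depends smoothly on a real parameter, then $\mathcal M(T)'=\langle T'\rangle_T$ and $\mathcal M(T)''\ge\langle T''-(T')^2\rangle_T$.*
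5. *We have $\pi(S_2\text{ is small})\le e^{-m/32}$. If $\max|T|\le m/256$, then $\nu_T(S_2\text{ is small})\le e^{-m/64}$.*

*Proof.* (1) Fix $i$, and let $S$ be a uniform subset of $[m]\setminus\{i\}$. Since $Z_T(S\cup\{i\})\ge Z_T(S)/2$,
$$e^{-\mathcal M(T)}=\mathbb E\Big[\frac1{2Z_T(S)}+\frac1{2Z_T(S\cup\{i\})}\Big]$$
lies between $1/2$ and $3/2$ times $\mathbb E[1/Z_T(S)]$. The last quantity does not involve unit $i$.

(2) Let $z(S_1)$ be the conditional mean of $e^{q(S_2)}$ given $S_1$ under $\nu_T$. Then $Z_{T+q}=zZ_T$, so
$$\mathcal M(T+q)-\mathcal M(T)=-\log\mathbb E_{\nu_T}(1/z).$$
Jensen's inequality gives $1/\langle e^q\rangle_T\le\mathbb E_{\nu_T}(1/z)\le\langle e^{-q}\rangle_T$.

(3) Here $z\ge1$. By part 2,
$$\frac{d\nu_{T+q}}{d\nu_T}=e^{q}z^{-2}e^{\mathcal M(T+q)-\mathcal M(T)}\le e^q\langle e^q\rangle_T .$$
Hence (C2) gives
$$p\langle q\rangle_{T+q}\le\langle q\rangle_{T+q}+\log\langle e^q\rangle_T+\log\langle e^{pq}\rangle_T.$$
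Now use $\log\langle e^q\rangle_T\le p^{-1}\log\langle e^{pq}\rangle_T$ and $(p+1)/(p-1)\le3$.

(4) Differentiation gives the first formula. With all moments taken under $\nu_T$, it also gives
$$\mathcal M(T)''=\mathbb E\,T''+\mathbb E\operatorname{Var}(T'\mid S_1)-\operatorname{Var}\mathbb E(T'\mid S_1).$$
The last variance is at most $\langle(T')^2\rangle_T$.

(5) Under $\pi$, $|S_2|\sim\mathrm{Bin}(m,1/4)$, and Hoeffding's inequality applies. Also $\nu_T\le e^{4\max|T|}\pi$. ∎

### A.2 The privacy and size of the test

*Proof of Theorem 3.1.* Condition on the appended coordinates, which are independent of the data. Replacing a unit changes the first statistic by at most $\log3$, by Lemma A.1. It changes the second by at most $\sup\phi-\inf\phi<5$, since $\lambda\le\eta\le1$. Each observation enters at most one unit, so $(Z_1,\dots,Z_R)$ is $\epsilon$-differentially private. Invariance follows from differencing and the invariance of $H$.

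Under $H_0$, differences from the two groups have the same law. All test and control units are then i.i.d. The $Z_j$ are therefore independent, symmetric and continuously distributed, and the number of positive ones is $\mathrm{Bin}(R,1/2)$. ∎

### A.3 Results on Wilks' statistic

In Sections A.3–A.5 the units are i.i.d. and have the canonical form
$$b_i=g_i+\Theta a_i,\qquad\Theta=\operatorname{diag}(\theta),\quad\theta\in[0,1]^d,\tag{A.1}$$
where $a_i,g_i$ are independent $\mathcal N(0,I_d)$ vectors. We write $\mathbb E_\theta$ for expectation in this model. In A.3 and A.4, $a_i$ has been extended to $\mathbb R^{2d}$, and $m\ge48d$.

**Lemma A.2.** *Let $X\sim\chi^2_{2d}(\xi)$, with noncentrality $\xi$, be independent of $Y\sim\chi^2_k$, where $m/16\le k\le m-2d$. Put $\ell=\log(1+X/Y)$ and $\bar\ell=\sum_{j=0}^{d-1}(k/2+j)^{-1}$. For $0\le s\le m/64$,*
$$\log\mathbb Ee^{s(\ell-\bar\ell)}\le\frac{Cs^2d}{m^2}+\frac{Cs\xi}m,\qquad\log\mathbb Ee^{-s(\ell-\bar\ell)}\le\frac{Cs^2d}{m^2}-cs\min\Big(1,\frac\xi m\Big),\tag{A.2}$$
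$$\log\mathbb Ee^{s\ell}\le\frac{Cs(d+\xi)}m,\qquad\log\mathbb Ee^{-s\ell}\le-cs\min\Big(1,\frac\xi m\Big).\tag{A.3}$$

*Proof.* Represent $X$ as $\chi^2_{2d+2J}$ with $J\sim\mathrm{Poisson}(\xi/2)$. Given $J$, we have $e^{-\ell}\sim\mathrm{Beta}(k/2,d+J)$, and so
$$\mathbb E(e^{\pm s\ell}\mid J)=\prod_{j=0}^{d+J-1}\Big(1\mp\frac s{k/2+j}\Big)^{-1}.$$
Since $s\le k/4$, the product of the first $d$ factors is at most $\exp(\pm s\bar\ell+Cs^2d/m^2)$. For the negative exponent it is also at most one. Note that $\bar\ell\le32d/m$.

For the positive exponent, each remaining factor is at most $1+64s/m$. Their product has mean at most $e^{32s\xi/m}$.

For the negative exponent, the remaining product is at most $(1+s/(2m))^{-\min(J,m)}$. Writing $J$ as a sum of $m$ i.i.d. Poisson variables shows that $\min(J,m)$ dominates a $\mathrm{Bin}(m,1-e^{-\xi/(2m)})$ variable. The mean is thus at most $\exp\{-cs\min(1,\xi/m)\}$. ∎

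**Lemma A.3.** *With probability at least $0.99$, every large $S$ satisfies*
$$c\kappa\|\theta\|^2-C\eta m\le T(S)\le C\kappa\|\theta\|^2+C\eta m.$$

*Proof.* Fix a large $S$. The full rank condition holds almost surely. By Gram–Schmidt, $\Lambda(S)=\sum_{r=1}^d\ell_r$, where $e^{\ell_r}$ is a ratio of two squared distances from column $r$ of $\mathbf b_S$. The numerator uses the span of the earlier columns of $\mathbf b_S$. The denominator uses the span of those columns and $\mathbf a_S$.

Given $\mathbf a_S$ and the earlier columns, $\ell_r$ is as in Lemma A.2, with $k=|S|-2d-r+1$ and noncentrality $\theta_r^2W_r$. Here $W_r$ is the squared distance from column $r$ of $\mathbf a_S$ to the span of the earlier columns of $\mathbf b_S$. That column is independent of those columns, so $W_r\sim\chi^2_{|S|-r+1}$. The centring constants $\bar\ell$ sum to $\bar\Lambda_{|S|}$.

Apply (A.2) conditionally for $r=1,\dots,d$, and then Markov's inequality. With probability at least $1-2e^{-2m}$,
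$$c\sum_r\min\Big(1,\frac{\theta_r^2W_r}m\Big)-\frac{Csd^2}{m^2}-\frac{2m}s\le\Lambda(S)-\bar\Lambda_{|S|}\le C\sum_r\frac{\theta_r^2W_r}m+\frac{Csd^2}{m^2}+\frac{2m}s .$$
For $s=m/(64\omega)$, the last two terms on each side total at most $C\omega$ in absolute value. By (C3), each $W_r$ lies in $[cm,Cm]$ except with probability $e^{-2m}$. Take a union bound over $r$ and the at most $2^m$ sets $S$, and multiply by $\kappa$. ∎

### A.4 The mean of the trimmed statistic

**Proposition A.4.** *For sufficiently small $\eta$ and $m\ge C_\eta d$, the statistic $H=\mathcal M(T)$ satisfies*
$$\mathbb E_\theta H-\mathbb E_0H\ge c\min(\kappa\|\theta\|^2,m)-C\sqrt m.$$

*Proof.* We may assume that $1\le\kappa\le m/128$ and that $m$ exceeds any given absolute constant. By Lemma A.3, there is an absolute $c_0>0$ such that, for small $\eta$,
$$\kappa\|\theta\|^2\le c_0m\quad\Longrightarrow\quad P_\theta(\max|T|\le m/512)\ge0.99.\tag{A.4}$$

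**Case 1: $\kappa\|\theta\|^2>c_0m$.** For small $\eta$, with probability at least $0.99$ we have $T(S)\ge cm$ on all large sets. Apply Lemma A.1(2) with base function zero, for which $\nu_0=\pi$ and $\mathcal M(0)=0$. This gives $H\ge-\log(e^{-cm}+e^{-m/32})$.

When $\theta=0$, we have $H\le\max T\le C\eta m$ with probability at least $0.99$. In both models $\operatorname{Var}H\le Cm$, by (C1). For small $\eta$, the means therefore differ by at least $cm-C\sqrt m$.

**Case 2: $\kappa\|\theta\|^2\le c_0m$.** We turn on the coordinates of $\theta$ one at a time. It suffices to show that passing from $(\theta_1,\dots,\theta_{r-1},0,\dots,0)$ to $(\theta_1,\dots,\theta_r,0,\dots,0)$ raises the mean of $H$ by at least $c\kappa\theta_r^2$.

Start from the former model. Let $A$ consist of columns $r,\dots,2d$ of $\mathbf a=\mathbf a_{[m]}$. It has $v=2d-r+1\in[d,2d]$ columns and is independent of $\mathbf b$. For $u\in\mathbb R^v$ with $\|u\|\le\theta_r$, replace column $r$ of $\mathbf b$, which is a standard normal vector $g$, by
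$$y=g+Au.$$
Write $T_u$ for the resulting set function, and put $f(u)=\mathbb E\mathcal M(T_u)$.

Rotating the columns of $A$ changes neither their law nor Wilks' statistic. Thus the joint law of the values of $T_u$ depends only on $\|u\|$, and (A.4) applies to $T_u$. We must show that
$$f(u)-f(0)\ge c\kappa\theta_r^2\quad\text{when }\|u\|=\theta_r.\tag{A.5}$$

Let $\mathcal F$ be generated by $\mathbf a$ and the other $d-1$ columns of $\mathbf b$. For large $S$, let $Q_S$ be the projection of $\mathbb R^S$ onto the orthogonal complement of those $d-1$ columns. Decompose
$$\|Q_Sy_S\|^2=X_S+Y_S,$$
where $X_S$ is the squared length of the component in the column space of $Q_S\mathbf a_S$. Put $\ell(S)=\log(1+X_S/Y_S)$ for large $S$, and $\ell(S)=0$ for small $S$. Gram–Schmidt with column $r$ last gives
$$T_u=T^-+\kappa\ell,$$
where $T^-$ is $\mathcal F$-measurable and does not depend on $u$.

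Given $\mathcal F$, the pair $(X_S,Y_S)$ is as in Lemma A.2, with $k=|S|-3d+1$ and $\xi_S=\|Q_SA_Su\|^2$. The variable $Y_S$ does not depend on $u$. Let $K\ge1$ be an absolute constant, chosen in the next step.

*Case 2a: $\theta_r^2>Kd/m$.* At $u=0$, Lemma A.1(2), conditional Jensen and (A.3) give
$$\mathbb E[\mathcal M(T_0)-\mathcal M(T^-)]\le C\kappa d/m.\tag{A.6}$$
Also at $u=0$, (A.3) with $s=m/64$ and a union bound give $\max\ell\le C$ with probability at least $0.99$. Together with (A.4), this yields $\max|T^-|\le m/256$ with probability at least $0.98$.

Now let $\|u\|=\theta_r$. By Lemma A.1(2) and conditional Jensen,
$$\mathbb E[\mathcal M(T_u)-\mathcal M(T^-)\mid\mathcal F]\ge-\log\big\langle\mathbb E(e^{-\kappa\ell}\mid\mathcal F)\big\rangle_{T^-}\ge0.\tag{A.7}$$
We have $\xi_S/\theta_r^2\sim\chi^2_{|S|-d+1}$. So there is an $\mathcal F$-measurable event of probability at least $0.9$ on which $\max|T^-|\le m/256$ and $\xi_S\ge cm\theta_r^2$ for all large $S$.

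On this event, (A.3) and Lemma A.1(5) bound the average in (A.7) by $(1-w)e^{-x}+w$, where $w\le e^{-m/64}$ and $x=c\kappa\theta_r^2\le m/128$. Since $we^x\le1/2$,
$$(1-w)e^{-x}+w\le e^{-x}(1+wxe^x)\le e^{-x/2}.$$
Taking expectations and subtracting (A.6) gives
$$f(u)-f(0)\ge c\kappa\theta_r^2-C\kappa d/m.$$
This proves (A.5) for a sufficiently large $K$, which does not depend on $\eta$.

*Case 2b: $\theta_r^2\le Kd/m$.* Here (A.6) is too crude. Instead we bound the Laplacian $\Delta$ of $\mathcal M(T_u)$ in $u$ from below. Almost surely, $\mathcal M(T_u)$ is smooth in $u$. For large $S$,
$$\nabla\ell(S)=\frac{2A_S^\top Q_Sy_S}{X_S+Y_S},\qquad\Delta\ell(S)=\frac{2\|Q_SA_S\|_F^2}{X_S+Y_S}-\|\nabla\ell(S)\|^2 .$$
Moreover, $\|A_S^\top Q_Sy_S\|^2\le\|A\|_{\rm op}^2X_S$ and $X_S/(X_S+Y_S)\le\ell(S)$. Lemma A.1(4) and $\kappa\ge1$ therefore give
$$\Delta\mathcal M(T_u)\ge2\kappa\,\nu_{T_u}(S_2\text{ is large})\frac{\min_S\|Q_SA_S\|_F^2}{\|y\|^2}-8\kappa^2\frac{\|A\|_{\rm op}^2}{\min_SY_S}\langle\ell\rangle_{T_u},\tag{A.8}$$
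where the minima are over large sets.

The first term is nonnegative. Each of the $v\ge d$ columns of $Q_SA_S$ has squared length distributed as $\chi^2_{|S|-d+1}$, and $\mathbb E\|y\|^2\le2m$. By (C3), (A.4) and Lemma A.1(5), the first term is at least $c\kappa d$ with probability at least $1/2$. Its mean is thus at least $c\kappa d$.

For the second term, (C3) and a union bound give
$$P(\min_SY_S\le xm\mid\mathcal F)\le(Cx)^{m/32}\qquad(x>0).$$
It follows that $\mathbb E(\|A\|_{\rm op}^2/\min_SY_S)^2\le C$. Next, Lemma A.1(3), with $q=\kappa\ell$ and $p=m/(64\kappa)$, gives
$$\langle\ell\rangle_{T_u}\le\frac{192}m\log W,\qquad W=\langle e^{m\ell/64}\rangle_{T^-}\ge1.$$
The weights defining $W$ are $\mathcal F$-measurable. So (A.3) gives $\mathbb E(W\mid\mathcal F)\le\exp\{C(d+\|Au\|^2)\}$. By Markov's inequality, $\log W$ exceeds this exponent by more than $x$ with conditional probability at most $e^{-x}$. Hence
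$$\mathbb E\log^2W\le C(d+m\|u\|^2)^2\le CK^2d^2.$$

By Cauchy–Schwarz, the subtracted term in (A.8) has mean at most $CK\kappa^2d/m\le CK\eta\,\kappa d$. For small $\eta$, we conclude that $\mathbb E\Delta\mathcal M(T_u)\ge c\kappa d$ throughout the ball $\|u\|\le\theta_r$.

For any smooth function $h$ on $\mathbb R^v$, the divergence theorem gives
$$\operatorname*{avg}_{\|u\|=\theta_r}h(u)-h(0)=\int_0^{\theta_r}\frac tv\operatorname*{avg}_{\|u\|\le t}\Delta h(u)\,dt .$$
Apply this to $h(u)=\mathcal M(T_u)$ and take expectations. Fubini's theorem applies because the negative part in (A.8) has uniformly bounded mean. Since $f$ is radial and $v\le2d$, (A.5) follows. ∎

### A.5 The mean of the transformed statistic

Here $a_i\in\mathbb R^d$ again.

**Proposition A.5.** *Let $\eta$ be sufficiently small, $m\ge\eta^{-8}d^2$, and $\vartheta=\min(1,\|\theta\|)$. The second statistic of Definition 3.2 satisfies*
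$$\mathbb E_\theta H-\mathbb E_0H\ge c_\eta\min(m^{3/2}\vartheta^2/d,\ m\vartheta)-C\sqrt m.$$

*Proof.* Note that $d/\sqrt m\le\lambda\le\eta$. Let $H_s$ be the statistic computed from $(a_i,g_i+s\Theta a_i)$. By invariance, $H_1$ and $H_{-1}$ have the same law. Put
$$h_i(U)=a_i^\top Ug_i,\qquad e_i(U)=a_i^\top U\Theta a_i,\qquad z_i=h_i(\Theta),\qquad w_i=e_i(\Theta)\ge0.$$
As $\psi$ is odd and $\psi,\chi$ have bounded variation, (C4) gives
$$\mathbb E\sup_U\Big|\sum_i\psi(h_i(U))\Big|+\mathbb E\sup_U\Big|\sum_i\big[\chi(h_i(U))-\mathbb E\chi(h_i(U))\big]\Big|\le Cd\sqrt m.\tag{A.9}$$

**Case 1: $\|\theta\|>1$.** Take $U=\Theta/(16\|\theta\|^2)$. The variable $x=a_1^\top Ub_1$ has $\mathbb Ex=1/16$ and $\mathbb Ex^2\le1/64$. Since $\phi(x)\ge x-2x^2$, we get $\mathbb EH_1\ge m/32$. By (A.9), $\mathbb EH_0\le C\eta m$, and the claim follows.

**Case 2: $0<\|\theta\|=\vartheta\le1$.** With probability at least $1/2$, both suprema in (A.9) are at most $Cd\sqrt m$ and the following bounds all hold:
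$$\sum_iz_i^2\le Cm\vartheta^2,\qquad\sum_i(z_i^4+w_i^2)\le Cm\vartheta^4,\qquad\sum_iw_i\ge m\vartheta^2/2,\tag{A.10}$$
$$\sum_ie_i(U)^2\le Cm\vartheta^2\|U\|_F^2\quad\text{for all }U,\tag{A.11}$$
$$\sup_{\|U\|_F\le1}\Big|\sum_iz_i^2\psi''(h_i(U))\Big|\le Cd\sqrt m\,\vartheta^2.\tag{A.12}$$

The bounds (A.10) follow from Gaussian moments and the Markov and Chebyshev inequalities.

For (A.11), let $V_i$ be the vectorization of $a_ia_i^\top\Theta$, so that $e_i(U)=\langle\operatorname{vec}U,V_i\rangle$. We have
$$\mathbb Ee_i(U)^2\le(\operatorname{tr}U\Theta)^2+2\|U\Theta\|_F^2\le3\vartheta^2\|U\|_F^2$$
and $\mathbb E\|V_i\|^4\le Cd^2\vartheta^4$. Bounding the operator norm of the centred sum by its Frobenius norm gives
$$\mathbb E\Big\|\sum_iV_iV_i^\top\Big\|_{\rm op}\le3m\vartheta^2+Cd\sqrt m\,\vartheta^2\le Cm\vartheta^2.$$

For (A.12), replacing $g_i$ by $-g_i$ negates the $i$th summand, so we may insert independent random signs $\sigma_i$. The function $\psi''$ is Lipschitz and vanishes at zero. By (C5), the mean of the supremum is at most $C\,\mathbb E\|\sum_i\sigma_iz_i^2a_ig_i^\top\|_F\le Cd\sqrt m\,\vartheta^2$. Markov's inequality now gives (A.11) and (A.12).

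Work on this event. Since $\mathbb Eh_1(U)^2=\|U\|_F^2$ and $\mathbb Eh_1(U)^4\le9\|U\|_F^4$, the Paley–Zygmund inequality gives $\mathbb E\chi(h_1(U))\ge c\eta^2$ whenever $\|U\|_F\ge\eta$. For such $U$,
$$\sum_i\phi(h_i(U))\le d\sqrt m\,(C-c/\eta)<0.$$
The value at $U=0$ is zero, so $H_0$ is attained at some $U_*$ with $\|U_*\|_F\le\eta$.

Put $t=\eta/(\lambda+\vartheta)\ge\eta/2$ and $U_s=U_*+st\Theta$. Then $\|U_s\|_F\le3\eta$ for $|s|\le2$. For $|s|\le1$, define
$$x_i(s)=h_i(U_s)+se_i(U_s),\qquad J(s)=\sum_i\phi(x_i(s)).$$
Thus $H_s\ge J(s)$, with equality at $s=0$, and
$$J''(s)=2t\sum_i\phi'(x_i)w_i+\sum_i\phi''(x_i)\big(tz_i+e_i(U_{2s})\big)^2.\tag{A.13}$$

The function $\chi$ is 1-Lipschitz and $\chi(x)\le x^2$. By (A.9) and (A.11), $\sum_i\chi(x_i)\le C\eta m$. Since $\phi'\ge1-\lambda-\chi$ and $\chi^2\le\chi$, (A.10) and Cauchy–Schwarz show that the first term in (A.13) is at least $tm\vartheta^2/2$ for small $\eta$.

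Expand the square in the second term. By (A.10)–(A.12),
$$t^2\Big|\sum_i\phi''(x_i)z_i^2\Big|\le Ct^2\Big(d\sqrt m\,\vartheta^2+\sum_iz_i^2|e_i(U_s)|+\lambda m\vartheta^2\Big)\le Ct^2m\vartheta^2(\lambda+\vartheta)=C\eta\,tm\vartheta^2 .$$
The other two parts are at most $C\eta tm\vartheta^2$ and $C\eta^2m\vartheta^2\le C\eta tm\vartheta^2$ in absolute value. Hence $J''\ge tm\vartheta^2/4$ for small $\eta$.

It follows that $H_1+H_{-1}-2H_0\ge tm\vartheta^2/4$ with probability at least $1/2$. By (C1), the left side has variance at most $Cm$. Therefore
$$\mathbb EH_1-\mathbb EH_0\ge tm\vartheta^2/8-C\sqrt m.$$
Substituting the value of $t$ finishes the proof. ∎

### A.6 The power of the test

*Proof of Theorem 3.2.* Fix $\eta$ small enough for Propositions A.4 and A.5. A test unit is centred Gaussian, with
$$\operatorname{Cov}(a)=2(\Sigma_1+\Sigma_2),\qquad\operatorname{Cov}(b)=4(\Sigma_1+\Sigma_2),\qquad\operatorname{Cov}(a,b)=2(\Sigma_1-\Sigma_2).$$
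If $e^{x_1},\dots,e^{x_d}$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, its canonical correlations are $r_j=|\tanh(x_j/2)|/\sqrt2$. Separate linear maps bring it to the form (A.1), with $\theta_j=r_j/\sqrt{1-r_j^2}\le1$. Furthermore,
$$\|\theta\|^2\ge\sum_jr_j^2\ge\tfrac1{10}\min\Big(1,\sum_jx_j^2\Big)\ge\rho^2/10.$$
Control units have the form (A.1) with $\theta=0$.

When $m<\eta^{-8}d^2$, we have $\kappa\ge cm^{3/2}/d$. So for every $m\ge Cd$, the two propositions give
$$\mathbb EH(\text{test units})-\mathbb EH(\text{control units})\ge c\min(m^{3/2}\rho^2/d,\ m\rho)-C\sqrt m.\tag{A.14}$$

By (C1), $\operatorname{Var}Z_j\le C(m+\epsilon^{-2})$. If $m$ is a sufficiently large multiple of $N(d,\rho,\epsilon)$, the minimum in (A.14) exceeds any prescribed multiple of $\sqrt m+1/\epsilon$. Chebyshev's inequality then gives $P(Z_j>0)\ge0.9$.

By Hoeffding's inequality, a count of at least $0.7R$ has null probability at most $e^{-0.08R}\le\alpha/2$, so it leads to rejection. Under the alternative, a count below $0.7R$ has probability at most $\alpha/2$. ∎

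### A.7 The lower bound

We differentiate the power along a path of mixtures, in the spirit of the score attack of Cai et al. (2023). The middle term of $N$ arises because the other observations reveal little about the direction of the alternative. We quantify this with an information bound of the kind used by Russo and Zou (2016).

Let $k\ge3$. For a $k\times k$ matrix $B$ with $\|B\|_F\le1/2$, put
$$P_B=\mathcal N\left(0,\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}\right),\qquad L_B=\frac{dP_B}{dP_0}.$$
Let $B=\rho O/\sqrt k$ with $O$ uniform on $SO(k)$, and let $\mathbb Q_t=\mathbb E\,P_{tB}^{\otimes n}$ for $0\le t\le1$.

**Lemma A.6.**

1. *If $n\le ck/\rho^2$, then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)<1/2$.*
2. *If $f$ is measurable and $\mathrm{GS}(f)\le1$, then $|\mathbb Q_1f-\mathbb Q_0f|\le Cn\rho^2(\sqrt n+\sqrt k)/k$.*

*Proof.* A Gaussian integral gives, in $L^2(P_0)$,
$$\langle L_B,L_{B'}\rangle=\det(I-M)^{-1}=\exp\sum_{j\ge1}\frac{\operatorname{tr}M^j}j,\qquad M=B^\top B'.\tag{A.15}$$
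Let $B,B'$ be independent draws from the prior. Then $\|M\|_F^2=\rho^4/k$. By (C6), $\operatorname{tr}M$ is centred and sub-Gaussian with variance proxy $C\rho^4/k^2$. Hence
$$1+\chi^2(\mathbb Q_1\|\mathbb Q_0)\le\mathbb E\exp(n\operatorname{tr}M+n\|M\|_F^2)\le\exp(Cn^2\rho^4/k^2+n\rho^4/k).$$
This proves part 1.

For part 2, put $\dot L_{t,B}=\partial_tL_{tB}$. We first record two bounds on this function.

The right side of (A.15) is analytic in complex $B,B'$ of Frobenius norm less than one. Its modulus is at most $(1-\|B\|_F\|B'\|_F)^{-1}$. Its mixed derivatives are the inner products of the derivatives of $B\mapsto L_B\in L^2(P_0)$. By Cauchy's estimates, the first two derivatives of this map are bounded by an absolute constant on $\|B\|_F\le1/2$. Thus
$$\|\dot L_{t,B}-\dot L_{t,B'}\|_2\le C\|B-B'\|_F.\tag{A.16}$$

Next, let $\Gamma(z)=\mathbb E\det(I-zM)^{-1}$. Since $\mathbb E\operatorname{tr}M=0$, for complex $|z|\le2$ we have
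$$|\Gamma(z)-1|\le C\,\mathbb E[(\operatorname{tr}M)^2+\|M\|_F^2]\le C\rho^4/k.$$
Cauchy's estimates give
$$\|\mathbb E\dot L_{t,B}\|_2^2=\partial_s\partial_t\Gamma(st)\big|_{s=t}\le C\rho^4/k.\tag{A.17}$$

Now draw $Y_1,\dots,Y_n$ from $P_{tB}$, and let $Y_{-i}$ omit the $i$th observation. Differentiating the product density gives
$$\frac d{dt}\mathbb Q_tf=\sum_{i=1}^n\mathbb E\int f(Y_{-i},y)\,\mathbb E[\dot L_{t,B}(y)\mid Y_{-i}]\,P_0(dy).$$
The conditional mean integrates to zero, and $f$ varies by at most one in $y$. So the $i$th term is at most $\mathbb E\|\mathbb E[\dot L_{t,B}\mid Y_{-i}]\|_2$ in absolute value.

For each unit vector $h\in L^2(P_0)$, (A.16) and (C6) show that $\langle h,\dot L_{t,B}\rangle$ is sub-Gaussian under the prior, with variance proxy $C\rho^2/k^2$. Let $\mathcal K$ be the Kullback–Leibler divergence of the posterior given $Y_{-i}$ from the prior. Apply (C2), optimize the exponent, and take the supremum over $h$. This gives
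$$\big\|\mathbb E[\dot L_{t,B}\mid Y_{-i}]-\mathbb E\dot L_{t,B}\big\|_2\le C\frac\rho k\sqrt{\mathcal K}.$$
The mean of $\mathcal K$ is the mutual information of $B$ and $Y_{-i}$. It is at most $n\,\mathbb E\,\mathrm{KL}(P_{tB}\|P_0)\le Cn\rho^2$. Combine this with (A.17), sum over $i$, and integrate over $t$. ∎

*Proof of Theorem 3.3.* Write $n=n_2$. Let $f(Y_1,\dots,Y_n)$ be the rejection probability, averaged over group 1. Privacy gives $\mathrm{GS}(f)\le\epsilon+\delta\le2\epsilon$.

First take $\Sigma=\operatorname{diag}(e^\rho,1,\dots,1)$. Then $\mathrm{KL}(G\|F)\le C\rho^2$ and $\mathrm{TV}(G,F)\le C\rho$. By Pinsker's inequality and a coordinatewise maximal coupling,
$$1/2\le C\min(\rho\sqrt n,\ n\rho\epsilon).$$
Thus $n\ge c/\rho^2$ and $n\ge c/(\rho\epsilon)$. This settles $d\le5$, because $(\rho^2\epsilon)^{-2/3}$ is a weighted geometric mean of $\rho^{-2}$ and $(\rho\epsilon)^{-1}$.

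For $d\ge6$, use Lemma A.6 with $k=\lfloor d/2\rfloor$, appending an independent standard normal coordinate if $d$ is odd. Each covariance in the mixture has $k$ eigenvalues equal to $1-\rho/\sqrt k$, so its distance from $I$ is at least $\rho$. Hence $\mathbb Q_1f-\mathbb Q_0f\ge1/2$. Part 1 gives $n\ge cd/\rho^2$. Part 2 then gives $1/2\le C\epsilon n^{3/2}\rho^2/d$, which is the remaining bound. ∎

## Appendix B Proofs concerning the extensions

*Proof of Theorem 4.1.* Let a test unit $(a,b)$ consist of one difference from each group. Let a control unit consist of two differences from group 1. Take $H=\mathcal M(T)$, where
$$T(S)=\kappa\log\frac{\det(\mathbf b_S^\top\mathbf b_S)}{\det(\mathbf a_S^\top\mathbf a_S)},\qquad\kappa=\frac{\eta m}{\sqrt d},$$
if $S$ is large and both determinants are positive, and $T(S)=0$ otherwise. Use the two-sided version of Definition 3.3. Privacy and exact size follow as in Theorem 3.1, because $T$ is invariant under volume-preserving linear maps of the $b_i$.

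Under Condition 2, with $m\ge Cd$, we can write
$$T=T^0+\kappa\log(\det\Sigma_2/\det\Sigma_1)\,\mathbf 1_{\rm large},$$
where $T^0$ has its null law. By Bartlett's decomposition, $T^0(S)/\kappa$ is a sum of $d$ independent terms for large $S$. Each is the logarithm of a ratio of independent $\chi^2_k$ variables, with $k\ge m/16$. For $|s|\le m/64$, its moment generating function is
$$\frac{\Gamma(k/2+s)\Gamma(k/2-s)}{\Gamma(k/2)^2}\le e^{Cs^2/m},$$
where $\Gamma$ is now the gamma function. A Chernoff bound with $s=m/(64\sqrt d)$ and a union bound give $\max|T^0|\le C\eta m\le m/512$ with probability at least $0.99$.

By Lemma A.1(4), the map $x\mapsto\mathcal M(T^0+x\mathbf 1_{\rm large})$ is always nondecreasing. On the event above, its derivative is at least $1/2$ for $|x|\le m/512$, by Lemma A.1(5). Since $\kappa\tau\le m/512$, we get $|\mathbb EZ_j|\ge c\kappa\tau$ under the alternative. The upper bound follows as in Section A.6.

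For the lower bound, take $\Sigma_1=I$ and $\Sigma_2=e^{\tau/d}I$. Then $\mathrm{KL}(G\|F)\le C\tau^2/d$ and $\mathrm{TV}(G,F)\le C\tau/\sqrt d$. Apply the two-point argument in the proof of Theorem 3.3. ∎

*Proof of Theorem 4.2.* Take differences $(a^{(j)},b^{(j)})$ of disjoint pairs of records. Use $(a^{(1)},b^{(1)}+b^{(2)})$ as a test unit and $(a^{(3)},b^{(4)}+b^{(5)})$ as a control unit. Under independence these have the same law, which gives exact size. In the Gaussian case, the canonical correlations of a test unit are the original ones divided by $\sqrt2$. Those of a control unit vanish. Sections A.2 and A.6 now apply.

For the lower bound, repeat the proof of Theorem 3.3. Use a single correlation $\rho$ in the two-point step, and Lemma A.6 with $k=d$ when $d\ge3$. The squared canonical correlations of $P_B$ sum to $\rho^2$. ∎

*Proof of Theorem 4.3.* Use one round, with $m=\lfloor n/12\rfloor$ and no Laplace noise. Before corruption, the difference of the two statistics has variance at most $Cm$. Its mean is zero under the null hypothesis and satisfies (A.14) under the alternative. The adversary changes it by at most $10\gamma n$.

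If $\gamma\le c\rho$ and $n\ge C(d/\rho^2+d^2\gamma^2/\rho^4)$, the right side of (A.14) exceeds a large multiple of $\sqrt m+\gamma n$. Rejecting above half that value gives the upper bound.

For the lower bound, the non-private steps in the proof of Theorem 3.3 give $n\ge cd/\rho^2$. This suffices when $d\le5$, since $\gamma\le c\rho$.

For $d\ge6$, Lemma A.6(2) and (C7) give a coupling of $\mathbb Q_0$ and $\mathbb Q_1$ with expected Hamming distance at most $Cn^{3/2}\rho^2/d$. Suppose this is at most $\gamma n/10$. An adversary who follows the coupling whenever the budget permits turns $\mathbb Q_0$ into a law within total variation $0.1$ of $\mathbb Q_1$. No test then has both error probabilities at most $1/4$. Therefore $n\ge cd^2\gamma^2/\rho^4$. ∎

## Appendix C Auxiliary results

For (C1)–(C5), see Boucheron et al. (2013).

**(C1) Efron–Stein inequality.** If a function of $m$ independent variables changes by at most $b$ when one variable is replaced, its variance is at most $mb^2$.

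**(C2) Entropy inequality.** $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$.

**(C3) Gaussian bounds.** For $0<x\le1$ and $t>0$, we have $P(\chi_k^2\le xk)\le(ex)^{k/2}$ and $P(\chi^2_k\ge2k+3t)\le e^{-t}$. In particular, if $m/16\le k\le m$, then $\chi^2_k\in[cm,Cm]$ except with probability $e^{-2m}$. A standard Gaussian matrix $A$ with at most $m$ rows and columns has $\mathbb E\|A\|_{\rm op}^4\le Cm^2$.

**(C4) Vapnik–Chervonenkis bound.** If $W_1,\dots,W_m$ are i.i.d. in $\mathbb R^p$ and $h$ is continuous with total variation $V$, then
$$\mathbb E\sup_u\Big|\sum_i[h(u^\top W_i)-\mathbb Eh(u^\top W_i)]\Big|\le CV\sqrt{mp}.$$
This is the usual bound for halfspaces, integrated against $|dh|$.

**(C5) Contraction principle.** Let $\sigma_i$ be independent random signs, and let $h_i$ be $L$-Lipschitz with $h_i(0)=0$. For bounded $\mathcal T\subset\mathbb R^m$,
$$\mathbb E\sup_{x\in\mathcal T}\Big|\sum_i\sigma_ih_i(x_i)\Big|\le2L\,\mathbb E\sup_{x\in\mathcal T}\Big|\sum_i\sigma_ix_i\Big|.$$

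**(C6) Concentration on $SO(k)$** (Meckes, 2019, Chapter 5). Let $k\ge3$, let $O$ be uniform on $SO(k)$, and let $h$ be $L$-Lipschitz in Frobenius norm. Then $\log\mathbb Ee^{s(h(O)-\mathbb Eh(O))}\le Cs^2L^2/k$ for all real $s$.

**(C7) Kantorovich–Rubinstein duality** (Kellerer, 1984). For laws $P,Q$ on $(\mathbb R^d)^n$, the least expected Hamming distance over couplings equals the supremum of $|Pf-Qf|$ over measurable $f$ with $\mathrm{GS}(f)\le1$.
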